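\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Short proofs of decay and rapid stabilization for the heat equation on an interval of power growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Li, Tang and Gao on the Dirichlet heat equation in $0<x<(1+kt)^\alpha$, where $k,\alpha>0$. The free system is only polynomially stable for $\alpha\ge\frac12$, and only analogously (that is, stretched) exponentially stable for $\alpha<\frac12$. One test function gives all the lower bounds. For stabilization, we write the backstepping transformation as the exponential of the operator $f\mapsto\frac12\int_0^x yf(y)\,dy$, so that no kernel has to be found or estimated. A linear time-dependent boundary feedback then yields any prescribed exponential rate, with a control in $H^1(0,+\infty)$, for every initial value in $L^2$. The earlier restriction $\alpha\le1$ is not needed.
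\end{abstract}

\noindent{\bf Key words:} heat equation, moving boundary, decay rates, backstepping

\section{Introduction and Main results}

Heat leaves a fixed interval with cold ends at an exponential rate. If the interval grows without bound, its first eigenvalue tends to zero and this rate is lost. Two questions follow. How fast does the free solution decay? Can a feedback at the moving end restore exponential decay, at a rate chosen in advance?

The usual tool for the second question is backstepping (see \cite{WL,SK}). A Volterra transformation carries the equation to a damped one, and its kernel is found from an auxiliary partial differential equation. For constant coefficients, the direct and inverse kernels are Bessel functions \cite{SK}. In transmutation theory, such maps are called Vekua--Erd\'elyi--Lowndes operators \cite{S}. Coron and Nguyen \cite{CN} used time-dependent gains, together with the fact that the inverse kernel is far smaller than the direct one. For moving intervals, see \cite{IAD,YLH} when the length is bounded, and \cite{CEH} for a linearized cross-diffusion system on a linearly growing interval.

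Li, Tang and Gao \cite{LTG} posed both questions for the length $(1+kt)^\alpha$. They approach the first through explicit solutions and Gaussian integrals. For the second, they take $\alpha\le1$ and estimate series for the kernel and its derivatives. There is also a journal paper \cite{LG}, which we have not consulted; our comparisons refer to the arXiv text \cite{LTG}. Allwright \cite{Al} obtained sub- and supersolutions on moving intervals by a change of variables. Liu \cite{L} recently treated stability in $L^\infty$. There the lower bound comes from a Sturm--Liouville problem when $\alpha=\frac12$, and from comparison when $\alpha>\frac12$.

The purpose of this paper is to prove the theorems of \cite{LTG} with less machinery. Our lower bounds apply Kaplan's eigenfunction method \cite{K}, with the eigenfunction normalized so that it increases in time. Our upper bounds use the standard energy and heat kernel arguments, as in \cite{L}. For stabilization we use the classical transformation, but work only with its generator, a derivation that we have not met elsewhere. One integration by parts replaces the kernel equation, and a second replaces the kernel estimates. The inverse is obtained by changing a sign.

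Fix $k>0$ and $\alpha>0$. Put $l(t)=(1+kt)^\alpha$, $\Omega_t=(0,l(t))$ and $Q=\{(x,t):x\in\Omega_t,\ t>0\}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega_t)$. The free system is
\begin{equation}\label{free}
\left\{\begin{array}{ll}
u_t-u_{xx}=0&\mbox{in }Q,\\[1mm]
u(0,t)=u(l(t),t)=0&\mbox{for }t>0,\\[1mm]
u(x,0)=u_0(x)&\mbox{in }(0,1).
\end{array}\right.
\end{equation}
All solutions are taken in the class $X$ of functions $z$ for which $\hat z(y,t)=z(l(t)y,t)$, $0<y<1$, belongs to
$$C([0,T];L^2)\cap L^2(0,T;H^1)\cap H^1(\delta,T;L^2)\cap L^2(\delta,T;H^2)$$
whenever $0<\delta<T$. Thus they are weak solutions that are strong for positive time. We need three standard facts (compare \cite{LMZ}). The Appendix derives them from the textbook theory on a fixed interval.

\begin{lemma}\label{basic}
{\rm(i)} Let $B(t)$, $t\ge0$, be bounded operators on $L^2(\Omega_t)$ which, in the variable $y$, are piecewise norm-continuous in $t$. For every initial value in $L^2(0,1)$, the equation $z_t-z_{xx}=B(t)z$ has a unique solution $z\in X$ vanishing at both ends, and
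\begin{equation}\label{energy}
\tfrac12\tfrac{d}{dt}\|z\|^2+\|z_x\|^2=(Bz,z).
\end{equation}

{\rm(ii)} If $z\in X$ solves $z_t=z_{xx}$ and is nonnegative at $t=0$ and at both ends, then $z\ge0$.

{\rm(iii)} If $z\in X$ vanishes at $t=0$ and at both ends, and $f=z_t-z_{xx}\in L^2(Q)$, then $\|z_t\|_{L^2(Q)}\le\|f\|_{L^2(Q)}$.
\end{lemma}

We keep the terminology of \cite{LTG}.

\begin{definition}
Suppose that for each $u_0\in L^2(0,1)$ the solution of \eqref{free} satisfies $\|u(t)\|=O(r(t))$ as $t\to+\infty$. The system is called exponentially stable if one can take $r=e^{-ct}$, analogously exponentially stable if one can take $r=e^{-ct^\sigma}$ with $0<\sigma<1$, and polynomially stable if one can take $r=t^{-c}$. Here $c>0$.
\end{definition}

Below, $C$ denotes positive constants independent of $t$ and $u_0$, while $c>0$ may depend on $u_0$.

\begin{theorem}\label{T1}
For $\alpha\ge\frac12$, system \eqref{free} is polynomially stable but not analogously exponentially stable. More precisely, for $u_0\in L^2(0,1)$ and $t>0$,
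$$\|u(t)\|\le Ct^{-3/4}\|u_0\|.$$
If $u_0\ge0$ and $u_0\not\equiv0$, then $\|u(t)\|\ge c(1+kt)^{-\beta}$, where $\beta=\frac34+\frac{\pi^2}{k}$ for $\alpha=\frac12$ and $\beta=\frac{3\alpha}2$ for $\alpha>\frac12$.
\end{theorem}

\begin{theorem}\label{T2}
For $0<\alpha<\frac12$, system \eqref{free} is analogously exponentially stable but not exponentially stable. More precisely, let $\kappa=\frac{\pi^2}{k(1-2\alpha)}$. For $u_0\in L^2(0,1)$ and $t\ge0$,
$$\|u(t)\|\le Ce^{-\kappa(1+kt)^{1-2\alpha}}\|u_0\|.$$
If $u_0\ge0$ and $u_0\not\equiv0$, then $\|u(t)\|\ge c(1+kt)^{-3\alpha/2}e^{-\kappa(1+kt)^{1-2\alpha}}$.
\end{theorem}

Exponential stability thus fails for every $\alpha>0$, and we turn to the controlled system
\begin{equation}\label{ctrl}
\left\{\begin{array}{ll}
u_t-u_{xx}=0&\mbox{in }Q,\\[1mm]
u(0,t)=0,\quad u(l(t),t)=U(t)&\mbox{for }t>0,\\[1mm]
u(x,0)=u_0(x)&\mbox{in }(0,1).
\end{array}\right.
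\end{equation}
Given $\lambda>0$, set
$$(Af)(x)=\frac12\int_0^x yf(y)\,dy,\qquad a(t)=\lambda\min\{t,1\},$$
and define the feedback
\begin{equation}\label{fb}
U(t)=\big[(I-e^{a(t)A})u(\cdot,t)\big](l(t)).
\end{equation}
The exponential is the usual power series of a bounded operator. Since $I-e^{aA}$ has $A$ as a factor, \eqref{fb} is a bounded linear functional of the current state $u(\cdot,t)\in L^2(\Omega_t)$.

\begin{theorem}\label{T3}
Let $\alpha>0$ and $0<\mu<\lambda$. For every $u_0\in L^2(0,1)$, the closed-loop system \eqref{ctrl}--\eqref{fb} has a unique solution $u\in X$, and
$$\|u(t)\|\le Ce^{-\mu t}\|u_0\|,\qquad t\ge0.$$
The control belongs to $H^1(0,+\infty)$, and
\begin{equation}\label{UH1}
\int_0^{+\infty}e^{2\mu t}\big(|U|^2+|U'|^2\big)\,dt\le C\|u_0\|^2 .
\end{equation}
\end{theorem}

\begin{remark}\rm
Theorem 1.3 of \cite{LTG} concerns $\alpha\le1$, and its proof takes $\lambda>25k^2$. The additional property $\sqrt l\,U'\in L^2(0,+\infty)$ required there follows from \eqref{UH1}.
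\end{remark}

Section 2 contains the proofs of Theorems \ref{T1} and \ref{T2}, and Section 3 that of Theorem \ref{T3}. Lemma \ref{basic} is proved in Section 4.

\section{The stability of (1.1)}

Put
\begin{equation}\label{tau}
\tau(t)=\int_0^t\frac{ds}{l(s)^2}=
\begin{cases}
\dfrac{(1+kt)^{1-2\alpha}-1}{k(1-2\alpha)},&\alpha\ne\frac12,\\[3mm]
k^{-1}\ln(1+kt),&\alpha=\frac12.
\end{cases}
\end{equation}

\begin{lemma}\label{low}
Let $\alpha>0$, and let $u_0\in L^2(0,1)$ be nonnegative and not identically zero. Then the solution of \eqref{free} satisfies
$$\|u(t)\|\ge c\,l(t)^{-3/2}e^{-\pi^2\tau(t)},\qquad t\ge0 .$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{low}:}
Let $\theta=\pi x/l(t)$ and $\varphi=l(t)\sin\theta$. Then $\varphi$ vanishes at both ends, $\varphi_{xx}=-\pi^2l^{-2}\varphi$, and
$$\varphi_t=l'(\sin\theta-\theta\cos\theta)=l'\int_0^\theta s\sin s\,ds\ge0 .$$
By Lemma \ref{basic}(ii), $u\ge0$. Hence $m(t)=(u,\varphi)$ satisfies
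$$m'=(u,\varphi_t+\varphi_{xx})\ge-\pi^2l^{-2}m .$$
So $m(t)\ge m(0)e^{-\pi^2\tau(t)}$, where $m(0)>0$. Finally, $m\le\|\varphi\|\,\|u\|=(l^3/2)^{1/2}\|u\|$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T1}:}
The lower bounds follow from Lemma \ref{low} and \eqref{tau}, since $\tau$ is bounded when $\alpha>\frac12$. For the upper bound, let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$ and
$$v(x,t)=\int_0^1\big(G_t(x-y)-G_t(x+y)\big)|u_0(y)|\,dy .$$
On $x\ge0$ this is a nonnegative solution of the heat equation, with initial value $|u_0|$ on $(0,1)$. Lemma \ref{basic}(ii), applied to $v\pm u$, gives $|u|\le v$. By Minkowski's inequality,
$$\|u(t)\|\le\int_0^1 2y\,\|G_t'\|_{L^2(\mathbb R)}|u_0(y)|\,dy\le Ct^{-3/4}\|u_0\|.\eqno\Box$$

\medskip
\noindent{\bf Proof of Theorem \ref{T2}:}
Identity \eqref{energy} with $B=0$ and Poincar\'e's inequality $\|u_x\|\ge\pi l^{-1}\|u\|$ give $\|u(t)\|\le e^{-\pi^2\tau(t)}\|u_0\|$. Insert \eqref{tau} in this estimate and in Lemma \ref{low}.
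\hfill$\Box$

\begin{remark}\rm
For $\alpha>\frac12$, the exponent $\frac34$ cannot be increased. Indeed, by Lemma \ref{basic}(ii), a nonnegative solution dominates the solution with the same initial value and any exponent $\alpha'\in(\frac12,\alpha)$. So the lower bound holds for every $\beta>\frac34$.

The proofs in \cite{LTG} display the exponent $\frac\alpha2$ instead. However, the two equations (2.3) there are compatible only for $\alpha=1$, and a Jacobian $l(t)$ is omitted after (2.19). The statements of the theorems there specify no exponent and are unaffected.
\end{remark}

\section{Exponential stabilization}

We prove Theorem \ref{T3} in four steps.

\medskip
\noindent{\bf Step 1. Two properties of the transformation}

For $L>0$, the operator $A$ is bounded on $L^2(0,L)$, $H^1(0,L)$ and $H^2(0,L)$. On each of these spaces $e^{sA}$ is invertible, with inverse $e^{-sA}$. The restriction of $e^{sA}f$ to $(0,x)$ depends only on that of $f$, so $L$ need not appear in the notation.

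\begin{lemma}\label{key}
{\rm(i)} If $f\in H^2(0,L)$, $f(0)=0$ and $s\in\mathbb R$, then
\begin{equation}\label{shift}
(e^{sA}f)''=e^{sA}(f''+sf).
\end{equation}

{\rm(ii)} If $f\in L^2(0,L)$ and $s\ge0$, then on $[0,L]$
\begin{equation}\label{sup}
|Ae^{-sA}f|\le L^{3/2}\|f\|_{L^2(0,L)},\qquad
|e^{-sA}f-f|\le sL^{3/2}\|f\|_{L^2(0,L)} .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}:}
(i) We have $(Af)''=\frac12(xf'+f)$, and integration by parts gives $A(f'')=\frac12(xf'-f)$. Therefore
$$(Af)''=A(f'')+f .$$
Each $A^nf$ also vanishes at $0$, so by induction $(A^nf)''=A^n(f'')+nA^{n-1}f$. Multiply by $s^n/n!$ and sum.

(ii) Let $h=e^{-sA}f$. Since $\partial_sh=-Ah$ and $xh=2(Ah)'$,
\begin{equation}\label{contr}
\frac{d}{ds}\int_0^Lxh^2\,dx=-4\int_0^L(Ah)'\,Ah\,dx=-2\,|(Ah)(L)|^2\le0 .
\end{equation}
(This is the classical accretivity of integration, in the variable $x^2/4$.) By the Cauchy--Schwarz inequality,
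$$|Ah|^2\le L^2\int_0^Lxh^2\,dx\le L^2\int_0^Lxf^2\,dx\le L^3\|f\|^2_{L^2(0,L)} .$$
This is the first bound. The second follows from $f-e^{-sA}f=\int_0^sAe^{-rA}f\,dr$.
\hfill$\Box$

\medskip
\noindent{\bf Step 2. The target system}

Set
$$w=e^{\lambda t}e^{a(t)A}u .$$
In the variable $y=x/l(t)$, the operators $e^{\pm aA}$ become $e^{\pm al^2A}$ on $(0,1)$. These are locally Lipschitz in $t$ as operators on $L^2$, $H^1$ and $H^2$. Hence $u\mapsto w$ is a bijection of $X$. With $U$ defined by \eqref{fb}, we have
$$w(\cdot,0)=u(\cdot,0),\quad w(0,t)=e^{\lambda t}u(0,t),\quad w(l(t),t)=e^{\lambda t}\big(u(l(t),t)-U(t)\big).$$
The operator $A$ commutes with $\partial_t$ at fixed $x$. So when $u(0,t)=0$, \eqref{shift} gives
$$w_t-w_{xx}=e^{\lambda t}e^{aA}(u_t-u_{xx})+B(t)w,\qquad B=a'A+(\lambda-a)I .$$
The closed-loop system is therefore equivalent to
\begin{equation}\label{target}
\left\{\begin{array}{ll}
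w_t-w_{xx}=B(t)w&\mbox{in }Q,\\[1mm]
w(0,t)=w(l(t),t)=0&\mbox{for }t>0,\\[1mm]
w(x,0)=u_0(x)&\mbox{in }(0,1).
\end{array}\right.
\end{equation}
By Lemma \ref{basic}(i), it has a unique solution. The operators $B(t)$ are uniformly bounded for $t<1$ and vanish for $t>1$. Thus \eqref{energy} and Gronwall's inequality yield
\begin{equation}\label{wb}
\|w(t)\|\le C\|u_0\|,\qquad t\ge0 .
\end{equation}

\medskip
\noindent{\bf Step 3. Decay of the state}

Since $u=e^{-\lambda t}e^{-aA}w$, the bounds \eqref{sup} and \eqref{wb} give
$$\|u(t)\|\le e^{-\lambda t}\big(1+\lambda l(t)^2\big)\|w(t)\|\le Ce^{-\mu t}\|u_0\| .$$

\medskip
\noindent{\bf Step 4. Regularity of the control}

The function $z=aw$ vanishes at $t=0$ and at both ends, and $z_t-z_{xx}=a'w+aBw$ vanishes for $t>1$. As $aw_t=z_t-a'w$, Lemma \ref{basic}(iii) and \eqref{wb} give
\begin{equation}\label{wt}
\|aw_t\|_{L^2(Q)}\le C\|u_0\| .
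\end{equation}

Put $g=\int_0^{a(t)}e^{-sA}w\,ds$, so that $Ag=w-e^{-aA}w$. Then \eqref{fb} reads
$$U=-e^{-\lambda t}V,\qquad V(t)=(Ag)(l(t),t)=\frac12\int_0^{l(t)}xg(x,t)\,dx .$$
The function $g$ is of class $H^1$ on each set $Q\cap\{\delta<t<T\}$. Hence $V$ is locally absolutely continuous on $(0,+\infty)$, and
$$V'=\tfrac12\,l\,l'\,g(l,t)+(Ag_t)(l,t),\qquad g_t=a'e^{-aA}w+\int_0^ae^{-sA}w_t\,ds .$$
Each term is bounded by \eqref{sup}:
\begin{gather*}
|V|\le\lambda l^{3/2}\|w\|,\qquad |g(l,t)|\le\lambda^2l^{3/2}\|w\|,\\
|(Ag_t)(l,t)|\le l^{3/2}\big(\lambda\|w\|+\|aw_t\|\big).
\end{gather*}
In the second estimate we used $w(l,t)=0$. Together with \eqref{wb}, these give
$$e^{\mu t}\big(|U|+|U'|\big)\le C\rho(t)\big(\|u_0\|+\|aw_t\|\big),\qquad \rho=e^{-(\lambda-\mu)t}\,l^{3/2}(1+l\,l').$$
The weight $\rho$ is bounded and square integrable on $(0,+\infty)$. So \eqref{wt} implies \eqref{UH1}, and Theorem \ref{T3} is proved.
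\hfill$\Box$

\begin{remark}\rm
Cauchy's formula for repeated integration, in the variable $x^2/4$, turns \eqref{fb} into
$$U(t)=-\int_0^{l(t)}\frac y2\sum_{n=0}^\infty\frac{a(t)^{n+1}}{n!\,(n+1)!}\Big(\frac{l(t)^2-y^2}{4}\Big)^n u(y,t)\,dy .$$
For $t\ge1$ this is exactly the feedback of \cite{LTG}. Steps 2 and 3 also apply to the constant gain $a\equiv\lambda$, with $B=0$ and $w(\cdot,0)=e^{\lambda A}u_0$. That feedback therefore gives exponential decay for $\alpha>1$ too, contrary to Remark 1.2 of \cite{LTG}.

We start the gain from zero only to obtain \eqref{wt} for every $u_0\in L^2$. The estimate of $U'$ in \cite{LTG} is carried out for transformed initial values in $H_0^1$.
\end{remark}

\section{Appendix}

We use two textbook results on the interval $(0,1)$.

\begin{itemize}
\item[(A)] (J.-L. Lions; see \cite[Theorem 10.9]{B}.) Let $b(t;\cdot,\cdot)$, $0<t<T$, be uniformly bounded bilinear forms on $H_0^1$, measurable in $t$, with $b(t;v,v)\ge\nu\|v\|_{H^1}^2-C\|v\|_{L^2}^2$ for some $\nu>0$. For each $F\in L^2(0,T;H^{-1})$ and each initial value in $L^2$, the equation $v_t+b(t;v,\cdot)=F$ has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$. It is called the weak solution.
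\item[(B)] (See \cite[\S7.1.3, Theorem 5]{E}.) The weak solution of $v_t-v_{yy}=F\in L^2(0,T;L^2)$ with $v(0)=0$ belongs to $W=H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$.
\end{itemize}

\noindent{\bf Proof of Lemma \ref{basic}:}
In the variable $y=x/l(t)$, the equation $z_t-z_{xx}=f$ becomes
$$\hat z_t-l^{-2}\hat z_{yy}-(l'/l)\,y\hat z_y=\hat f .$$
In the time variable $\tau$ of \eqref{tau}, this reads $\hat z_\tau-\hat z_{yy}=l^2\hat f+l\,l'y\hat z_y$. By (B), a weak solution with zero initial value and $\hat f\in L^2(0,T;L^2)$ therefore satisfies $\hat z\in W$.

(i) Result (A), with $B(t)$ included in the form, gives a unique weak solution on every $(0,T)$. The function $tz$ has zero initial value and source $z+tBz$. So $t\hat z\in W$, and $z\in X$. Conversely, every solution in $X$ is a weak solution. Multiplying the equation by $z$ gives \eqref{energy}.

(ii) The negative part $z^-$ vanishes at both ends and at $t=0$. Multiplying the equation by it gives $\frac{d}{dt}\|z^-\|^2=-2\|(z^-)_x\|^2\le0$. Hence $z^-=0$.

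(iii) Fix $T$ and let $Q_T=Q\cap\{t<T\}$. Suppose first that $z$ is smooth. Then $z_t=0$ at $x=0$ and $z_t=-l'z_x$ at $x=l(t)$, so integration by parts gives
$$-2\int_{Q_T}z_tz_{xx}\,dx\,dt=\|z_x(T)\|^2+\int_0^Tl'(t)\,z_x(l(t),t)^2\,dt\ge0 .$$
In general, $\hat z$ lies in $W$, where it is a limit of finite sums $\sum c_n(t)\sin n\pi y$ with $c_n$ smooth and $c_n(0)=0$. Thus $\int_{Q_T}z_tz_{xx}\le0$ still holds, and $\int_{Q_T}z_t^2\le\int_{Q_T}fz_t$. Apply the Cauchy--Schwarz inequality and let $T\to+\infty$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Al} J. Allwright, Reaction-diffusion on a time-dependent interval: refining the notion of `critical length', arXiv:2110.06007.

\bibitem{B} H. Brezis, {\it Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{CEH} J. Cauvin-Vila, V. Ehrlacher and A. Hayat, Boundary stabilization of one-dimensional cross-diffusion systems in a moving domain: linearized system, arXiv:2307.06830.

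\bibitem{CN} J.-M. Coron and H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, {\it Arch. Ration. Mech. Anal.} 225 (2017), 993--1023.

\bibitem{E} L. C. Evans, {\it Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{IAD} M. Izadi, J. Abdollahi and S. Dubljevic, PDE backstepping control of one-dimensional heat equation with time-varying domain, {\it Automatica} 54 (2015), 41--48.

\bibitem{K} S. Kaplan, On the growth of solutions of quasi-linear parabolic equations, {\it Comm. Pure Appl. Math.} 16 (1963), 305--330.

\bibitem{LG} L. Li and H. Gao, The stability and stabilization of heat equation in non-cylindrical domain, {\it J. Math. Anal. Appl.} 493 (2021), no. 2.

\bibitem{LTG} L. Li, Y. Tang and H. Gao, The stability and rapid exponential stabilization of heat equation in non-cylindrical domain, arXiv:1712.06319.

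\bibitem{LMZ} J. L\'imaco, L. A. Medeiros and E. Zuazua, Existence, uniqueness and controllability for parabolic equations in non-cylindrical domains, {\it Mat. Contemp.} 23 (2002), 49--70.

\bibitem{L} L. Liu, Stability of parabolic equations in non-cylindrical domains, arXiv:2511.05783.

\bibitem{WL} W. Liu, Boundary feedback stabilization of an unstable heat equation, {\it SIAM J. Control Optim.} 42 (2003), 1033--1043.

\bibitem{S} S. M. Sitnik, Transmutations and applications: a survey, arXiv:1012.3741.

\bibitem{SK} A. Smyshlyaev and M. Krstic, Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations, {\it IEEE Trans. Automat. Control} 49 (2004), 2185--2202.

\bibitem{YLH} J. Yan, K. Liu and Z.-J. Han, Operator learning for backstepping control of parabolic equations on time-varying domains, arXiv:2606.17766.

\end{thebibliography}

\end{document}
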